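\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\Was}{\mathcal{W}_2}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{On the Gap between Implicit and Explicit Neural Networks:\\ The Exact Value of Depth in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In high dimensions, implicit neural networks have the same kernels as shallow explicit networks. This leaves open whether the two remain equivalent once their weights are trained. We answer the question for the task of recovering independent features from a noisy linear mixture. We determine the exact limit of the smallest test error, over \emph{all} weights of bounded operator norm, for explicit networks of each depth $L$ and for contractive implicit networks. The former is given by the $L$-th iterate of a scalar recursion, and the latter by its limit. Hence one hidden layer matches the implicit networks if the features are Gaussian or the mixture is asymptotically orthogonal, and no finite depth matches them otherwise. The proof shows that no such network of depth $L$ improves on $L$ steps of approximate message passing, however it is trained.
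\end{abstract}

\section{Introduction}

An implicit neural network (NN), or deep equilibrium model (DEQ)~\cite{bai}, outputs the fixed point of one nonlinear layer. It has infinite depth but stores a single set of weights. Such networks are used for inverse problems~\cite{gilton}, where they compete with explicit networks of fixed depth~\cite{gregor}.

What this infinite depth gains is not well understood. Starting from the kernels computed in~\cite{feng}, Ling, Liao and Qiu~\cite{ling23} showed that, on high-dimensional spherical data, a ReLU DEQ has the conjugate kernel or the neural tangent kernel of a one-hidden-layer network with a suitable activation. This was extended to Gaussian mixtures, with at most two hidden layers, in~\cite{ling24}. Both papers ask whether general implicit NNs have an advantage over explicit ones, but kernels describe only networks that stay near a random initialization. In the other direction, \cite{wu} constructs a particular DEQ that shallower networks cannot approximate efficiently. Recent depth separations for explicit networks concern exact computation~\cite{krishnan} or inputs of superpolynomial size~\cite{safran}. These separations allow unrestricted weights, but their targets are built for the purpose, and they do not identify the best test error on a statistical task.

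In this paper, we compare the best implicit and the best explicit NN on a standard high-dimensional task. The input is $x=Ds+w$, where $D$ is a fixed dictionary and $w$ is Gaussian noise, and the label is the vector $s$ of independent features. The weights are arbitrary matrices of bounded operator norm. We prove that the smallest test error at depth $L$ converges to an explicit number $\rho_L$, and that the smallest test error of contractive implicit NNs is $\rho_\infty=\lim_L\rho_L$. Under a log-concavity condition, a single implicit layer with one neuron per feature attains $\rho_\infty$. Outside two degenerate cases, $\rho_L>\rho_\infty$ for \emph{every} $L$, and the ratio can be arbitrarily large.

The optimal explicit network turns out to be vector approximate message passing (VAMP)~\cite{rangan,ma}. Its error is known for random and semi-random dictionaries~\cite{rangan,dudeja}. Our main contribution is the matching lower bound. Message passing was known to be optimal among first-order methods that multiply by a random matrix~\cite{cmw} or by spectral functions of it~\cite{dlm}, and, in rank-one estimation, among constant-degree polynomials of its entries~\cite{mw}. Trained unrolled networks were found to reproduce it, experimentally in~\cite{borgerding} and provably, when the denoisers are learned, in~\cite{karan}. The earlier lower bounds restrict how the algorithm depends on the matrix, and they use the randomness of that matrix. Trained weights are arbitrary functions of $D$, so we keep $D$ deterministic and use only the randomness of the test point. To our knowledge, optimality of message passing against arbitrary weights is new.

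\section{Preliminaries}

\subsection{Implicit and Explicit NNs}

Inputs lie in $\R^d$ and labels in $\R^p$. We write $\|\cdot\|$ for the Euclidean and operator norms. Activations act entrywise, and each neuron may have its own.

\paragraph{Implicit NNs.} An implicit NN is a map
\begin{equation}\label{eq:implicit}
f(x)=Wz^*+W'x+b',\qquad z^*=\phi(Az^*+Bx+b).
\end{equation}

\paragraph{Explicit NNs.} An explicit NN of depth $L\ge0$ has $L$ hidden layers and arbitrary skip connections:
\begin{equation}\label{eq:explicit}
z^0=x,\qquad h^l=b^l+\sum_{k<l}W^{lk}z^k,\qquad z^l=\phi^l(h^l),\qquad f(x)=h^{L+1}.
\end{equation}

\paragraph{Bounded families.} A sequence of networks indexed by $p$ is a \emph{bounded family} if, for some constant $C$ independent of $p$,
\begin{itemize}
\item every weight matrix has operator norm at most $C$, and every activation is $C$-Lipschitz;
\item all but at most $Cp$ neurons have an activation with a $C$-Lipschitz derivative;
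\item in the implicit case, the layer is a contraction: $\mathrm{Lip}(\phi)\|A\|\le 1-1/C$.
\end{itemize}
Thus tanh, softplus or GELU networks may have any width, and ReLU networks may have any width $O(p)$. The biases are unrestricted, and $C$ may be arbitrarily large.

\subsection{Data Model and Scalar Recursion}

For $S\sim\pi$, an independent $Z\sim\gN(0,1)$ and $\gamma>0$, define
\[
U_\gamma=S+Z/\sqrt\gamma,\qquad \eta_\gamma(u)=\E[S\mid U_\gamma=u],\qquad \mmse(\gamma)=\E(S-\eta_\gamma(U_\gamma))^2 .
\]
Recall that $\eta_\gamma'(u)=\gamma\Var(S\mid U_\gamma=u)$. For a vector or matrix $M$, let $|M|_4^4$ be the sum of the fourth powers of its entries.

\begin{assum}\label{assum}
(i) The input is $x=Ds+w$, with $w\sim\gN(0,I_d)$ independent of $s\in\R^p$. The matrix $D$ is deterministic. As $p\to\infty$, $d=O(p)$ and $\|D\|=O(1)$.
(ii) The entries of $s$ are i.i.d.\ with a fixed law $\pi$ of mean $0$ and variance $1$, and each $\eta_\gamma$ is Lipschitz.
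(iii) Let $H=D^\top D$. There is a probability measure $\mu\neq\delta_0$ on $[0,\infty)$ such that, for each $\lambda>0$,
\[
\big|(H+\lambda I)^{-1}-g(\lambda)I\big|_4^4=o(p),\qquad g(\lambda)=\int\frac{\mu(d\tau)}{\tau+\lambda}.
\]
\end{assum}

\begin{rem}
Part (ii) covers bounded laws, log-concave laws and finite Gaussian mixtures, including the sparse Bernoulli--Gaussian law. Part (iii) is an incoherence condition, and it implies that $\mu$ is the limiting spectral law of $H$. It holds whenever the largest entry of $(H+\lambda I)^{-1}-g(\lambda)I$ tends to zero in absolute value. By concentration on the orthogonal group, it holds almost surely for normalized Gaussian $D$ with $d/p\to c\in(0,\infty)$, and for right-rotationally invariant $D$ with a nonzero limiting spectrum. It also holds for deterministic dictionaries such as the union of the standard and Hadamard bases.
\end{rem}

The test error is $\risk(f)=p^{-1}\E\|f(x)-s\|^2$. The weights of $f$ may depend on $D$ and $\pi$ in any way. Starting from $\lambda_0=1$, define
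\begin{equation}\label{eq:se}
\rho_t=g(\lambda_t),\qquad \gamma_t=\frac1{\rho_t}-\lambda_t,\qquad \varepsilon_t=\mmse(\gamma_t),\qquad \lambda_{t+1}=\frac1{\varepsilon_t}-\gamma_t .
\end{equation}
This is the state evolution of VAMP~\cite{rangan}. With $\eta_t=\eta_{\gamma_t}$, $G_t=(H+\lambda_tI)^{-1}$ and $v^0=0$, the VAMP iterates are
\begin{equation}\label{eq:vamp}
m^t=G_t(D^\top x+v^t),\qquad u^t=m^t+\frac{D^\top(x-Dm^t)}{\gamma_t},\qquad v^{t+1}=\frac{\eta_t(u^t)}{\varepsilon_t}-\gamma_tu^t .
\end{equation}
The maps $x\mapsto m^L$ form a bounded family of explicit NNs of depth $L$ and width $p$, with pre-activations $u^0,\dots,u^{L-1}$.

\begin{lem}\label{lem:se}
The sequences $\lambda_t$ and $\gamma_t$ are positive, nondecreasing and bounded. Their limits satisfy $\rho_\infty:=\lim_t\rho_t=g(\lambda_\infty)=\mmse(\gamma_\infty)>0$. If $\pi$ is Gaussian or $\mu$ is a point mass, then $\rho_1=\rho_\infty$. Otherwise $\rho_t$ is strictly decreasing.
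\end{lem}

\section{Main Results}

We first give the optimal test errors of the two kinds of network, and then compare them. All proofs are in the appendices.

\subsection{Asymptotically Optimal Test Errors}

\paragraph{Explicit NNs.} Each hidden layer is worth exactly one step of the recursion~\eqref{eq:se}.

\begin{thm}[Optimal error of explicit NNs]\label{thm:explicit}
Let Assumption~\ref{assum} hold and fix $L\ge0$. Then $\risk(m^L)\to\rho_L$, and every bounded family $f$ of explicit NNs of depth $L$ satisfies
\[
\liminf_{p\to\infty}\risk(f)\ \ge\ \rho_L .
\]
More precisely, if $\risk(f)=O(1)$, then
\begin{equation}\label{eq:pyth}
\risk(f)=\rho_L+\frac1p\E\|f(x)-m^L(x)\|^2+o(1).
\end{equation}
\end{thm}

By~\eqref{eq:pyth}, every asymptotically optimal network of depth $L$ computes the same function, whatever its widths and activations.

\paragraph{Implicit NNs.} For implicit NNs, the limit of the recursion takes the place of its $L$-th iterate.

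\begin{thm}[Optimal error of implicit NNs]\label{thm:implicit}
Let Assumption~\ref{assum} hold.

(i) The infimum of $\liminf_p\risk(f)$ over all bounded families of implicit NNs equals $\rho_\infty$.

(ii) Let $\eta_*=\eta_{\gamma_\infty}$ and suppose that
\begin{equation}\label{eq:lc}
\sup_u\eta_*'(u)<1 .
\end{equation}
Put $\beta=(1+\sup_p\|D\|)^2$ and $\theta=\gamma_\infty/\beta$, and define the activation $\sigma$ by $\sigma\big(\theta u+(1-\theta)\eta_*(u)\big)=\eta_*(u)$. Then the implicit layer with $p$ neurons
\begin{equation}\label{eq:opt}
z^*=\sigma\big((I-D^\top D/\beta)z^*+D^\top x/\beta\big)
\end{equation}
is a bounded family, and $\risk(z^*)\to\rho_\infty$.
\end{thm}

\begin{rem}\label{rem:examples}
(i) Condition~\eqref{eq:lc} says that $U_{\gamma_\infty}$ is strongly log-concave. For Gaussian $D$, the estimator~\eqref{eq:opt} is the optimal convex estimator of~\cite{advani,cm}. For such $D$, $\rho_\infty$ is also the Bayes error when $\pi$ is bounded and~\eqref{eq:se} has a unique fixed point~\cite{reeves}. We do not use these facts.

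(ii) If $\pi$ is uniform on an interval, then~\eqref{eq:lc} always holds. The posterior is then a truncated Gaussian, whose variance is continuous in $u$, is less than $1/\gamma_\infty$, and vanishes as $|u|\to\infty$.

(iii) If $\pi$ is uniform on $\{\pm1\}$ and $\sup_p\|D\|<1$, then~\eqref{eq:lc} holds, and $z^*$ is the equilibrium of the ordinary contractive Tanh-DEQ $z=\tanh((\gamma_\infty I-H)z+D^\top x)$.
\end{rem}

\subsection{The Gap between Implicit and Explicit NNs}

The two theorems decide when the equivalence survives the optimization of the weights.

\begin{cor}\label{cor}
Let Assumption~\ref{assum} hold.

(i) If $\pi$ is Gaussian or $\mu$ is a point mass, then the one-hidden-layer network $m^1$ is asymptotically at least as accurate as every bounded family of implicit NNs. Otherwise $\rho_L>\rho_\infty$ for all $L$, so no bounded family of explicit NNs of any fixed depth has this property.

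(ii) For every $L$ and every $K>0$, there is a data model in which the single layer~\eqref{eq:opt} attains $\rho_\infty$ and $\rho_L\ge K\rho_\infty$.

(iii) Suppose that $\pi$ is sub-Gaussian, that~\eqref{eq:lc} holds and that $\rho_L>\rho_\infty$. There is a constant $c$ with the following property. Replace $D$ in~\eqref{eq:opt} by its least-squares estimate from $n=\lceil cp\rceil$ labelled samples. With probability tending to one, the resulting network has test error below $(\rho_L+\rho_\infty)/2$.
\end{cor}

By part (iii), an implicit layer fitted to a number of samples proportional to the dimension outperforms every bounded explicit family of depth $L$, even one trained on unlimited data.

\begin{rem}
The gap is not a consequence of Lipschitz constants. The map~\eqref{eq:opt} is itself $O(1)$-Lipschitz, and the explicit networks may use an arbitrarily larger constant. Some restriction on the networks is necessary, since one unrestricted hidden layer is a universal approximator. With only polynomial bounds on size and weights, depth lower bounds run into open problems on threshold circuits~\cite{vardi}.
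\end{rem}

\section{Conclusion}

For high-dimensional linear mixtures, we have found the best test error of norm-bounded explicit networks at every depth, and that of contractive implicit networks. The equivalence seen in their kernels holds for optimized weights only in two degenerate cases. Otherwise every layer helps by a computable amount, and under~\eqref{eq:lc} one implicit layer does better than any fixed number of explicit ones. The advantage concerns depth and stored weights, not running time, since a contraction can be unrolled. We have not shown that gradient descent finds the optimal weights. ReLU networks of superlinear width and nonlinear data models also remain open.

\appendix

\section{Gaussian Tools}\label{app:tools}

Our goal is to show that the residual $m^L-s$ is asymptotically uncorrelated with every network of depth $L$. We first rule out large correlations between one neuron and one coordinate of the residual. We then show that the many small correlations cannot add up. The use of small Hessians to obtain Gaussian behaviour comes from second-order Poincar\'e inequalities and the Malliavin--Stein method~\cite{chatterjee,np}.

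\paragraph{Conventions.} Appendices~\ref{app:tools} and~\ref{app:orth} make two smoothness assumptions, which Appendix~\ref{app:explicit} removes.
\begin{itemize}
\item The prior is \emph{smooth}: $s_i=\psi(\xi_i)$ with $\xi\sim\gN(0,I_p)$, where $\psi$ and each of its derivatives is bounded. Each derivative of $\eta_t$ is then bounded, being a multiple of a posterior cumulant.
\item A \emph{smooth network} is a bounded family of explicit NNs, of any output dimension, whose activations are all $C^\infty$ with $|\phi''|=O(1)$.
\end{itemize}
All random variables are functions of the standard Gaussian vector $\omega=(\xi,w)\in\R^{p+d}$, and $\nabla X$ is the Jacobian of $X$ in $\omega$. Constants $C$ and all Lipschitz constants are independent of $p$ and of the widths. Every layer of a smooth network is Lipschitz in $\omega$.

A sequence of random or deterministic matrices $M$, of any dimensions, is \emph{bounded} if $\|M\|\le C$. It is \emph{diffuse} if it is bounded and $\E|M|_4^4=o(p)$. Diffuseness is preserved by sums, by expectations, and by multiplication with bounded diagonal matrices. For deterministic matrices, $M\approx M'$ means $\|M-M'\|_F^2=o(p)$. A bounded matrix $M\approx0$ is diffuse. The Schatten norm $\|M\|_{S_4}=(\tr(MM^\top)^2)^{1/4}$ satisfies
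\begin{equation}\label{eq:schatten}
\|J\diag(c)J'\|_{S_4}\le\|J\|\,\|J'\|\,|c|_4 .
\end{equation}

We use the Poincar\'e inequality $\Var X\le\E\|\nabla X\|^2$ and its $L^4$ form $\E(X-\E X)^4\le C\,\E\|\nabla X\|^4$ for scalar $X$~\cite{pisier}. The rows $J_a$ of any matrix satisfy $\sum_a\|J_a\|^4\le\|J\|_{S_4}^4$. So for vector-valued $X$,
\begin{equation}\label{eq:poincare}
\E|X-\E X|_4^4\le C\,\E\|\nabla X\|_{S_4}^4 .
\end{equation}
We also use the Gaussian covariance identity~\cite{chatterjee,np}. For Lipschitz $f$ and $X$,
\begin{equation}\label{eq:cov}
\Cov(f,X)=\E[\nabla f\,V^X],\qquad V^X(\omega)=\int_0^1\E_{\omega'}\,\nabla X\big(r\omega+\sqrt{1-r^2}\,\omega'\big)^\top dr,
\end{equation}
where $\omega'$ is an independent copy of $\omega$. In particular, $V^X$ and $\Cov(f,X)$ are bounded.

A Lipschitz vector $X$ with bounded continuous second derivatives is \emph{flat} if
\[
\nabla_\xi X\text{ is diffuse}\qquad\text{and}\qquad\sum_a\E\|\nabla^2X_a\|_{S_4}^4=o(p).
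\]
By Jensen's inequality, the $\xi$-block $\nabla\xi\,V^X$ of $V^X$ is then diffuse, and the columns of $V^X$ satisfy $\E\|\nabla V^X_a\|_{S_4}^4\le\E\|\nabla^2X_a\|_{S_4}^4$.

A \emph{gate} is a bounded diagonal $p\times p$ matrix whose diagonal is a $C^1$ Lipschitz function of $\omega$.

\begin{lem}\label{lem:product}
Let $k\ge1$, and let $M_1,\dots,M_k$ be deterministic diffuse $p\times p$ matrices. Let $\Lambda_0,\dots,\Lambda_k$ be gates with $\E\Lambda_j\approx0$ for $j<k$. Put $P=\Lambda_0M_1\Lambda_1\cdots\Lambda_{k-1}M_k$. Then
(a) $\E[P\Lambda_k]\approx0$, and
(b) $WP$ is diffuse for every bounded deterministic $W$ with $p$ columns.
\end{lem}

\begin{proof}
We use induction on $k$. For $1\le i\le j\le k$, the block $M_{i:j}=M_i\Lambda_i\cdots\Lambda_{j-1}M_j$ is diffuse. This is the hypothesis if $i=j$, and it is (b) for a shorter product otherwise.

(a) Let $N=M_{1:k}\Lambda_k$ and let $c$ be a deterministic unit vector. Differentiating one gate at a time gives
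\[
\nabla(Nc)_i=\sum_{j=1}^k\sum_b(M_{1:j})_{ib}\,c^j_b\,\nabla(\Lambda_j)_{bb},
\]
where the vectors $c^j=M_{j+1}\Lambda_{j+1}\cdots M_k\Lambda_kc$ have bounded norm. Hence, uniformly in $c$,
\[
\Var(Nc)_i\le\kappa_i:=C\sum_j\E\max_b(M_{1:j})_{ib}^2 .
\]
By Cauchy--Schwarz and diffuseness, $\sum_i\kappa_i=o(p)$. Row $i$ of $\E[\Lambda_0N]$ has norm
\[
\sup_c\E[(\Lambda_0)_{ii}(Nc)_i]\le C|\E(\Lambda_0)_{ii}|+C\sqrt{\kappa_i}.
\]
Squaring and summing over $i$ proves (a).

(b) By (a) with $\Lambda_k=I$, we have $\E[WP]\approx0$. The Jacobian of column $i$ of $WP$ is a sum over $0\le j<k$ of matrices $J\diag(c)J'$, where $J,J'$ are bounded and $c$ is column $i$ of $M_{j+1:k}$. By~\eqref{eq:schatten} and~\eqref{eq:poincare},
\[
\E|WP-\E WP|_4^4\le C\sum_{j<k}\E|M_{j+1:k}|_4^4=o(p).\qedhere
\]
\end{proof}

The next lemma is what allows arbitrary weights. It says that if a flat vector is uncorrelated with the pre-activations of a network, then no single neuron responds to it.

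\begin{lem}\label{lem:invisible}
Let $X$ be flat, and let $h^1,\dots,h^L$ be the first $L$ pre-activations of a smooth network. If $\Cov(h^l,X)\approx0$ for all $l\le L$, then $\nabla h^l\,V^X$ is diffuse for all $l\le L$.
\end{lem}

\begin{proof}
Regard $s=\psi(\xi)$ as layer $0$, with $h^0=\xi$ and $\phi^0=\psi$. Put $T^l=\nabla h^l\,V^X$. The matrix $T^0$ is diffuse because $X$ is flat. For $l\ge1$, the chain rule gives the Jacobian of column $a$ of $T^l$:
\[
\nabla T^l_a=\nabla h^l\,\nabla V^X_a+\sum_{k<l}J^{lk}\diag\big((\phi^k)''(h^k)\odot T^k_a\big)\nabla h^k .
\]
Here $J^{lk}$ is the total derivative of $h^l$ with respect to the output of layer $k$, which is bounded. By~\eqref{eq:schatten}, \eqref{eq:poincare} and induction on $l$,
\[
\E|T^l-\E T^l|_4^4\le C\sum_a\E\|\nabla V^X_a\|_{S_4}^4+C\sum_{k<l}\E|T^k|_4^4=o(p).
\]
Finally, $\E T^l=\Cov(h^l,X)\approx0$ by~\eqref{eq:cov}.
\end{proof}

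\section{Orthogonality of the Residual}\label{app:orth}

Define
\[
\nu=D^\top w,\quad e^t=v^t-\lambda_ts,\quad y^t=\gamma_t(u^t-s),\quad Q^t=\nu+e^t,\quad M_t=G_t/\rho_t-I,\quad K^t=M_tQ^t .
\]
These vectors are Lipschitz, and $M_t$ is diffuse by Assumption~\ref{assum}(iii). From~\eqref{eq:se} and~\eqref{eq:vamp} we get $\gamma_tu^t=m^t/\rho_t-v^t$, and then
\begin{equation}\label{eq:ident}
m^t-s=G_tQ^t,\qquad y^t=\nu+K^t,\qquad Q^{t+1}=\frac{\eta_t(u^t)-s}{\varepsilon_t}-K^t .
\end{equation}
Moreover $e^t_i=F_t(\xi_i,y_i^{t-1})$, where $y^{-1}=0$,
\[
F_0(\xi,y)=-\psi(\xi),\qquad F_{t+1}(\xi,y)=\frac{\eta_t(\psi(\xi)+y/\gamma_t)-\psi(\xi)}{\varepsilon_t}-y .
\]
The first and second derivatives of each $F_t$ are bounded. Let $\mathsf P_t=\gN(0,1)\otimes\gN(0,\gamma_t)$. Since $\E\eta_t'(U_{\gamma_t})=\gamma_t\varepsilon_t$, for $(\xi,y)\sim\mathsf P_t$ we have
\begin{equation}\label{eq:scalar}
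\E F_{t+1}=0,\qquad \E\,\partial_yF_{t+1}=0,\qquad \E[\psi(\xi)F_{t+1}]=-1 .
\end{equation}

\begin{prop}\label{prop}
For a smooth prior and every $t\ge0$:
\begin{itemize}
\item[$(\mathrm I_t)$] $\Cov(f(x),Q^t)\approx0$ for every smooth network $f$ of depth at most $t$.
\item[$(\mathrm{II}_t)$] $\sum_i\Was^2\big(\mathrm{law}(\xi_i,y_i^t),\mathsf P_t\big)=o(p)$, where $\Was$ is the quadratic Wasserstein distance.
\end{itemize}
\end{prop}

\begin{proof}
\textbf{Step 1: consequences of $(\mathrm{II}_k)$ for $k<t$.} Under these hypotheses we show that
\begin{equation}\label{eq:moments}
\|\E e^t\|^2=o(p),\qquad \Cov(e^t,w)\approx0,\qquad \Cov(e^t,s)\approx-I,
\end{equation}
and that
\begin{equation}\label{eq:flat}
WQ^t\text{ is flat for every diffuse deterministic $W$ with $p$ columns.}
\end{equation}
Introduce the gates $\Lambda_k=\diag(\partial_yF_k(\xi_i,y_i^{k-1}))$ and $\Delta_k=\diag(\partial_\xi F_k(\xi_i,y_i^{k-1}))$. The hypotheses and~\eqref{eq:scalar} give $\|\E e^t\|^2=o(p)$ and $\E\Lambda_k\approx0$ for $k\le t$.

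Put $P_t=I$ and $P_k=\Lambda_tM_{t-1}\Lambda_{t-1}\cdots\Lambda_{k+1}M_k$ for $k<t$. Since $y^k=M_ke^k+(M_k+I)\nu$, the matrix $P_k$ is the total derivative of $e^t$ with respect to $e^k$. Therefore
\[
\nabla_\xi e^t=\sum_{k=0}^tP_k\Delta_k,\qquad \nabla_we^t=\sum_{k=1}^tP_k\Lambda_k(M_{k-1}+I)D^\top .
\]
Lemma~\ref{lem:product}(a) and $\E\Lambda_t\approx0$ give $\Cov(e^t,w)=\E\nabla_we^t\approx0$.

The $w$-block of $V^s$ is zero. Its $\xi$-block is a gate $\Psi=\diag(\tilde\psi(\xi_i))$, where $\tilde\psi$ is the function that~\eqref{eq:cov} associates with $\psi$ in dimension one. By Lemma~\ref{lem:product}(a),
\[
\Cov(e^t,s)=\sum_k\E[P_k\Delta_k\Psi]\approx\E[\Delta_t\Psi].
\]
For $t=0$ this equals $-I$. For $t\ge1$ it is $\approx-I$ by $(\mathrm{II}_{t-1})$, because $\E[\tilde\psi\,\partial_\xi F_t]=\E[\psi F_t]=-1$ under $\mathsf P_{t-1}$. This proves~\eqref{eq:moments}.

For~\eqref{eq:flat}, each $WP_k$ is diffuse, by Lemma~\ref{lem:product}(b) if $k<t$ and by hypothesis if $k=t$. So $\nabla_\xi(WQ^t)$ is diffuse. By the chain rule, $\nabla^2(WQ^t)_a$ is a sum of at most $4(t+1)$ matrices $J^\top\diag(c)J'$. In each of them, $J,J'\in\{\nabla\xi,\nabla y^{k-1}\}$, and $c$ is row $a$ of $WP_k$ multiplied entrywise by a second derivative of $F_k$. By~\eqref{eq:schatten},
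\[
\sum_a\E\|\nabla^2(WQ^t)_a\|_{S_4}^4\le C\sum_k\E|WP_k|_4^4=o(p).
\]

From~\eqref{eq:moments} we also obtain
\begin{equation}\label{eq:linear}
\Cov(x,Q^t)=D\Cov(s,e^t)+\Cov(w,\nu)+\Cov(w,e^t)\approx-D+D=0 .
\end{equation}
For $t=0$ this proves $(\mathrm I_0)$.

From now on, assume $(\mathrm I_t)$ and $(\mathrm{II}_k)$ for $k<t$. We prove $(\mathrm{II}_t)$ and $(\mathrm I_{t+1})$. Fix a smooth network of depth $t+1$, with hidden layers $(h^l,z^l)_{1\le l\le t+1}$. In Steps 2 and 3 we drop the index $t$ from $K,u,y,\eta,\gamma,\lambda,M$.

\medskip
\textbf{Step 2: the law of one coordinate.} By~\eqref{eq:flat}, $K$ is flat. Each of $h^1,\dots,h^{t+1}$ and $u^0,\dots,u^t$ is the output of a smooth network of depth at most $t$. By $(\mathrm I_t)$, its covariance with $K=MQ^t$ is $\approx0$. Apply Lemma~\ref{lem:invisible} to the fixed network and to the VAMP network. With $V=V^K$, we find that
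\begin{equation}\label{eq:diffuse}
\nabla\xi\,V,\quad\nabla u\,V\quad\text{and}\quad\nabla h^l\,V\ \ (1\le l\le t+1)\quad\text{are diffuse.}
\end{equation}
By~\eqref{eq:moments}, $\|\E K\|^2=o(p)$ and $\Cov(y,\nu)\approx(M+I)H=\gamma I-\lambda M$. Also $\sum_i|M_{ii}|=o(p)$ by H\"older's inequality. Hence the numbers
\[
\delta_i=\E\Big[\|\nabla^2K_i\|_{S_4}^4+|\nabla\xi\,V_i|_4^4+|\nabla u\,V_i|_4^4+\sum_l|\nabla h^l\,V_i|_4^4\Big]+(\E K_i)^2+|\E[y_i\nu_i]-\gamma|
\]
satisfy $\sum_i\delta_i=o(p)$.

Along any subsequence of $p$, take indices $i=i_p$ with $\delta_i\to0$. Take also arbitrary hidden neurons $a=a_p$ of the fixed network, with outputs $z_a$. We claim that
\begin{equation}\label{eq:local}
\Was\big(\mathrm{law}(\xi_i,y_i),\mathsf P_t\big)\to0\qquad\text{and}\qquad\Cov\big(z_a,\eta(u_i)-s_i\big)\to0 .
\end{equation}
The variables $\xi_i,\nu_i,K_i$ and $\zeta=z_a-\E z_a$ are Lipschitz with means tending to zero, so they are uniformly sub-Gaussian. It suffices to prove~\eqref{eq:local} along a further subsequence on which $H_{ii}\to c$ and these variables converge jointly, in law and in all moments, to $(\bar\xi,\bar\nu,\bar K,\bar\zeta)$. Put $\bar s=\psi(\bar\xi)$, $\bar y=\bar\nu+\bar K$ and $\bar u=\bar s+\bar y/\gamma$.

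Let $\Phi$ be a smooth bounded function on $\R^4$ with bounded gradient. By~\eqref{eq:cov} and $\delta_i\to0$,
\[
\E[K_i\,\Phi(K_i,\xi_i,u_i,\zeta)]=\E[\partial_1\Phi\cdot\nabla K_i\,V_i]+o(1).
\]
The scalar $\nabla K_i\,V_i$ has mean $\Var K_i$. Its gradient has norm at most $C(\|\nabla^2K_i\|+\|\nabla V_i\|)$, so its variance tends to zero. In the limit, $\E[\bar K\Phi]=\Var(\bar K)\,\E\,\partial_1\Phi$. Taking complex exponentials for $\Phi$ gives a differential equation for the joint characteristic function. Its solution shows that
\begin{equation}\label{eq:indep}
\bar K\text{ is a centred Gaussian independent of }(\bar\xi,\bar u,\bar\zeta).
\end{equation}
In particular, $\bar K$ is independent of $(\bar\xi,\bar y)$. The pair $(\bar\xi,\bar y-\bar K)=(\bar\xi,\bar\nu)$ has law $\gN(0,1)\otimes\gN(0,c)$. Dividing characteristic functions shows that $\bar y$ is a centred Gaussian independent of $\bar\xi$. Its variance is $\E[\bar y\bar\nu]+\E[\bar y\bar K]=\gamma$. This proves the first part of~\eqref{eq:local}. It also gives $c=\gamma+\Var\bar K\ge\gamma>0$.

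\medskip
\textbf{Step 3: a neuron carries no information on $s_i$ beyond $u_i$.} Let $D_i$ be column $i$ of $D$, and put $b_i=H_{ii}s_i+\nu_i$. If $w^\perp$ is the part of $w$ orthogonal to $D_i$, then
\[
x=\frac{b_i}{H_{ii}}D_i+\Big(w^\perp+\sum_{j\ne i}s_jD_j\Big),
\]
and the bracket is independent of $(s_i,b_i)$. So $s_i$ and $\zeta$ are conditionally independent given $b_i$. The conditional law of $s_i$ is proportional to $e^{b_is-H_{ii}s^2/2}\pi(ds)$, which is continuous in $(b_i,H_{ii})$. Testing against bounded continuous functions, we may therefore pass to the limit:
\begin{equation}\label{eq:ci}
\bar s\text{ and }\bar\zeta\text{ are conditionally independent given }\bar b=c\bar s+\bar\nu .
\end{equation}

Fix a bounded measurable $\chi$, and let $\chi_s(u)=\E[\chi(\bar\zeta)\mid\bar s=s,\bar u=u]$. The triples $(\bar s,\bar u,\bar K)$ and $(\bar s,\bar u,\bar b)$ determine each other. So~\eqref{eq:indep} gives $\E[\chi(\bar\zeta)\mid\bar s,\bar u,\bar b]=\chi_{\bar s}(\bar u)$.

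Next, $\bar u-\bar b/c=\bar y/\gamma-\bar\nu/c$ is Gaussian with variance $1/\gamma-1/c$. It is jointly Gaussian with $(\bar\xi,\bar\nu)$ and uncorrelated with both, hence independent of $(\bar s,\bar b)$. Thus, for $Z\sim\gN(0,1)$,
\[
\E[\chi(\bar\zeta)\mid\bar s=s,\bar b=b]=\E\,\chi_s\big(b/c+\sqrt{1/\gamma-1/c}\,Z\big)
\]
for $\pi\otimes\mathrm{Lebesgue}$ almost all $(s,b)$. By~\eqref{eq:ci}, the left side does not depend on $s$. Gaussian convolution is injective on $L^\infty(\R)$, so $\chi_s$ is the same element of $L^\infty(\R)$ for $\pi$-almost all $s$. That is, $\bar s$ and $\bar\zeta$ are conditionally independent given $\bar u$. Since $\eta(\bar u)=\E[\bar s\mid\bar u]$, we get $\E[\bar\zeta(\eta(\bar u)-\bar s)]=0$. This completes the proof of~\eqref{eq:local}.

Because $\sum_i\delta_i=o(p)$, any sets of $\Omega(p)$ indices contain a sequence with $\delta_i\to0$. So by~\eqref{eq:local}, for each $\epsilon>0$ only $o(p)$ indices $i$ satisfy
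\[
\Was\big(\mathrm{law}(\xi_i,y_i),\mathsf P_t\big)>\epsilon\qquad\text{or}\qquad\max_a|\Cov(z_a,\eta(u_i)-s_i)|>\epsilon .
\]
The squared distances are at most $C+C(\E y_i)^2$, and $\|\E y\|^2=\|\E K\|^2=o(p)$. This proves $(\mathrm{II}_t)$.

The matrix $\Cov(z^l,\eta(u)-s)$ is bounded. Each of its $p$ columns $r$ therefore satisfies $|r|_4^4\le C\max_ar_a^2$, so the matrix is diffuse. By~\eqref{eq:diffuse}, $\Cov(z^l,K)=\E[\diag((\phi^l)'(h^l))\nabla h^l\,V]$ is diffuse too. The last identity in~\eqref{eq:ident} now shows that
\begin{equation}\label{eq:covdiffuse}
\Cov(z^l,Q^{t+1})\text{ is diffuse for }1\le l\le t+1 .
\end{equation}

\medskip
\textbf{Step 4: small correlations do not add up.} Write $Q=Q^{t+1}$. Since $(\mathrm{II}_t)$ holds, Step 1 applies at time $t+1$. We prove that $\Cov(z^l,Q)\approx0$ for $0\le l\le t+1$ by induction on $l$. The output of the network is a bounded affine function of these layers, so this yields $(\mathrm I_{t+1})$. The case $l=0$ is~\eqref{eq:linear}.

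Let $l\ge1$. The induction hypothesis gives $\Cov(h^k,Q)\approx0$ for $k\le l$. Put $W=\Cov(z^l,Q)$ and $X=WQ$. By~\eqref{eq:covdiffuse} and~\eqref{eq:flat}, $X$ is flat. Also $\Cov(h^k,X)=\Cov(h^k,Q)W^\top\approx0$ for $k\le l$. By Lemma~\ref{lem:invisible}, the square matrix
\[
T=\nabla h^l\,V^X=(\nabla h^l\,V^Q)W^\top
\]
is diffuse. Let $\varphi_a=(\phi^l_a)'(h^l_a)$. By~\eqref{eq:cov},
\[
\|W\|_F^2=\tr\Cov(z^l,X)=\sum_a\E[\varphi_aT_{aa}]\le C\sum_a|\E T_{aa}|+\Big(\sum_a\Var\varphi_a\Big)^{1/2}\Big(\sum_a\E T_{aa}^2\Big)^{1/2}.
\]
We bound the three sums on the right.
\begin{itemize}
\item The first is at most $\|\Cov(h^l,Q)\|_F\|W\|_F=o(p)$, since $W$ is bounded and has $p$ columns.
\item The second is $O(p)$ by the Poincar\'e inequality, since $\varphi$ is Lipschitz on $\R^{p+d}$.
\item For the third, fix $\epsilon>0$. The rows $a$ of $W$ with norm at most $\epsilon$ contribute at most $\epsilon^2\E\|\nabla h^l\,V^Q\|_F^2\le C\epsilon^2p$. There are at most $Cp/\epsilon^2$ other rows, and they contribute at most $(Cp/\epsilon^2)^{1/2}(\E|T|_4^4)^{1/2}=o(p)$. As $\epsilon$ is arbitrary, the third sum is $o(p)$.
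\end{itemize}
Hence $\|W\|_F^2=o(p)$, which closes both inductions.
\end{proof}

\section{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}

For a sequence of random vectors, write $[X]=\limsup_p(p^{-1}\E\|X\|^2)^{1/2}$.

\paragraph{Smooth priors and smooth networks.} By~\eqref{eq:ident}, \eqref{eq:moments} and $(\mathrm I_L)$, we have $\|\E(m^L-s)\|^2=o(p)$ and
\[
\Cov(m^L-s,m^L-s)=G_L\big(\Cov(Q^L,m^L)-\Cov(Q^L,s)\big)\approx G_L .
\]
A $p\times p$ matrix that is $\approx0$ has trace $o(p)$, and $p^{-1}\tr G_L\to\rho_L$. Hence $\risk(m^L)\to\rho_L$.

If $f$ is a smooth network of depth $L$, then so is $f-m^L$. By $(\mathrm I_L)$,
\[
p\,\risk(f)\ge\tr\Cov(m^L-s,m^L-s)+2\tr\big(G_L\Cov(Q^L,f-m^L)\big)=p\rho_L+o(p).
\]

\paragraph{General activations.} Let $f$ be a bounded family, and fix $\epsilon>0$. Convolve each of the $O(p)$ exceptional activations with $\gN(0,\epsilon^2)$. This changes it by at most $C\epsilon$, does not increase its Lipschitz constant, and bounds its second derivative by $C/\epsilon$. Convolve the other activations at a scale so small that their errors sum to at most $\epsilon$. Their second derivatives are then bounded by $C$.

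The result is a smooth network within $C'\epsilon\sqrt p$ of $f$ at every input, where $C'$ does not depend on $\epsilon$. Letting $p\to\infty$ and then $\epsilon\to0$ gives $\liminf\risk(f)\ge\rho_L$.

\paragraph{General priors.} Write $S=\psi(\xi)$ using the quantile function of $\pi$. Choose smooth priors $S_j=\psi_j(\xi)$, of mean $0$ and variance $1$, with $S_j\to S$ in $L^2$. A subscript $j$ marks the objects built from $S_j$.

If $\gamma_j\to\gamma>0$, then $\mmse_j(\gamma_j)\to\mmse(\gamma)$. For the upper limit, use the Lipschitz estimator $\eta_\gamma$. For the lower limit, apply Fatou's lemma to
\[
\mmse(\gamma)=\int\Big(a_2(u)-\frac{a_1(u)^2}{a_0(u)}\Big)du,\qquad a_k(u)=\E[S^k\,n_\gamma(u-S)],
\]
where $n_\gamma$ is the $\gN(0,1/\gamma)$ density. The integrands are nonnegative and converge pointwise. It follows that the constants in~\eqref{eq:se} converge as $j\to\infty$, for each fixed $t$.

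Couple the data through $(\xi,w)$, so that $[s_j-s]\to0$ and $[x_j-x]\to0$. A bounded family is uniformly Lipschitz. Hence the lower bound passes to the limit $j\to\infty$.

For the upper bound, we compare the iterates~\eqref{eq:vamp} for $(\pi,x)$ with those for $(\pi_j,x_j)$. Put $U_j=S_j+Z/\sqrt{\gamma_{t,j}}$. By $(\mathrm{II}_t)$,
\[
[\eta_t(u_j^t)-\eta_{t,j}(u_j^t)]^2=\E(\eta_t(U_j)-S_j)^2-\mmse_j(\gamma_{t,j})\longrightarrow0\qquad(j\to\infty).
\]
The weights converge in operator norm uniformly in $p$, and $\eta_t$ is Lipschitz. By induction on $t$, the quantities $[v_j^t-v^t]$, $[m_j^t-m^t]$ and $[u_j^t-u^t]$ tend to zero. Therefore $\risk(m^L)\to\rho_L$. Together with $(\mathrm{II}_t)$, the same comparison shows that, for every Lipschitz $\chi:\R\to\R$,
\begin{equation}\label{eq:segeneral}
\risk(\chi(u^t))\to\E(\chi(U_{\gamma_t})-S)^2 .
\end{equation}

\paragraph{The identity~\eqref{eq:pyth}.} For each fixed $r\in\R$, the networks $m^L+r(f-m^L)$ form a bounded family of depth $L$. The lower bound gives
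\[
\liminf_p\frac1p\Big(2r\,\E\langle m^L-s,f-m^L\rangle+r^2\,\E\|f-m^L\|^2\Big)\ge0 .
\]
If $\risk(f)=O(1)$, then $[f-m^L]<\infty$. Letting $r\to0$ from both sides gives $\E\langle m^L-s,f-m^L\rangle=o(p)$, and~\eqref{eq:pyth} follows.\qed

\section{Proof of Theorem~\ref{thm:implicit}}

(i) Let $f$ be a bounded implicit family. Iterate its layer $L$ times, starting from the constant vector $z^*(0)$, and apply its readout. This gives a bounded explicit family $f_L$ of depth $L$. By contraction,
\[
\|f(x)-f_L(x)\|\le C'(1-1/C)^L\|x\|,
\]
with $C'$ independent of $L$. Applying Theorem~\ref{thm:explicit} and letting $L\to\infty$ gives $\liminf\risk(f)\ge\rho_\infty$.

Conversely, stack the hidden layers of $m^L$ into one state, as in~\cite{bai}. Multiply layer $l$ by $\epsilon^l$, and replace $\phi^l$ by $\epsilon^l\phi^l(\cdot/\epsilon^l)$. The Lipschitz constants are unchanged, and the block of $A$ from layer $k$ to layer $l>k$ becomes $\epsilon^{l-k}W^{lk}$. For a small fixed $\epsilon$, this is a bounded implicit family with limiting error $\rho_L$. Now let $L\to\infty$.

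(ii) We have $0<\theta<1$, because $\gamma_\infty\le\int\tau\,\mu(d\tau)$ by Jensen's inequality. Since $\eta_*'\ge0$, the map $u\mapsto\theta u+(1-\theta)\eta_*(u)$ is an increasing bijection of $\R$, so $\sigma$ is well defined. With $\kappa=\sup\eta_*'<1$,
\[
0\le\sigma'\le\kappa':=\frac{\kappa}{\theta+(1-\theta)\kappa}<1 .
\]
As $\|I-H/\beta\|\le1$, the right side of~\eqref{eq:opt} is a $\kappa'$-contraction $\mathcal T$. So~\eqref{eq:opt} is a bounded family.

Following the strategy of~\cite{bayati}, we show that $m^t$ is nearly a fixed point. Put $\tilde u^t=m^t+D^\top(x-Dm^t)/\gamma_\infty$. Then $\mathcal T(m^t)=\sigma(\theta\tilde u^t+(1-\theta)m^t)$. The definition of $\sigma$ gives $\|\mathcal T(m^t)-\eta_*(\tilde u^t)\|\le\|m^t-\eta_*(\tilde u^t)\|$, and so
\begin{equation}\label{eq:near}
\|z^*-m^t\|\le\frac{\|\mathcal T(m^t)-m^t\|}{1-\kappa'}\le\frac{2}{1-\kappa'}\,\|\eta_*(\tilde u^t)-m^t\| .
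\end{equation}

Both $m^t$ and $\eta_*(u^t)$ are bounded explicit families of depth at most $t+1$. By Theorem~\ref{thm:explicit} and~\eqref{eq:segeneral}, their limiting errors are $\rho_t$ and $\E(\eta_*(U_{\gamma_t})-S)^2$. Both numbers tend to $\rho_\infty=\mmse(\gamma_\infty)$ as $t\to\infty$, and so does $\rho_{t+1}$. By~\eqref{eq:pyth},
\[
[m^t-m^{t+1}]\to0\qquad\text{and}\qquad[\eta_*(u^t)-m^{t+1}]\to0 .
\]
Also $[\tilde u^t-u^t]\to0$, since $\gamma_t\to\gamma_\infty$ and $[m^t]$ is bounded in $t$. Now~\eqref{eq:near} gives $[z^*-m^t]\to0$, and therefore $\risk(z^*)\to\rho_\infty$.\qed

\section{Proofs of Lemma~\ref{lem:se} and Corollary~\ref{cor}}

\begin{proof}[Proof of Lemma~\ref{lem:se}]
Let $\Gamma(\lambda)=1/g(\lambda)-\lambda$ and $\Theta(\gamma)=1/\mmse(\gamma)-\gamma$, so that $\gamma_t=\Gamma(\lambda_t)$ and $\lambda_{t+1}=\Theta(\gamma_t)$. We have $0<\Gamma\le\int\tau\,\mu(d\tau)$, by $\mu\ne\delta_0$ and Jensen's inequality. Comparison with the best linear estimator gives $\Theta\ge1$. The identity $\mmse'(\gamma)=-\E[\Var(S\mid U_\gamma)^2]$ of~\cite{guo}, and direct differentiation of $g$, give
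\[
\Theta'(\gamma)=\frac{\Var\big(\Var(S\mid U_\gamma)\big)}{\mmse(\gamma)^2}\ge0,\qquad
\Gamma'(\lambda)=\frac{\Var_{\tau\sim\mu}\big((\tau+\lambda)^{-1}\big)}{g(\lambda)^2}\ge0 .
\]
Since $\lambda_1\ge1=\lambda_0$, both sequences are nondecreasing and bounded. Passing to the limit in~\eqref{eq:se} gives $g(\lambda_\infty)=\mmse(\gamma_\infty)$.

If $\pi$ is Gaussian, then $\Theta$ is constant. If $\mu$ is a point mass, then $\Gamma$ is constant. In both cases $\lambda_1=\lambda_\infty$.

Otherwise $\Gamma'>0$. Moreover $\eta_\gamma$ is not affine. Indeed, $\gamma(\eta_\gamma(u)-u)$ is the logarithmic derivative of the density of $U_\gamma$, so an affine $\eta_\gamma$ would make $U_\gamma$, and hence $S$, Gaussian. Thus $\Theta>1$ and $\Theta'>0$. So $\lambda_t$ is strictly increasing and $\rho_t$ is strictly decreasing.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (i) combines Lemma~\ref{lem:se} with Theorems~\ref{thm:explicit} and~\ref{thm:implicit}(i).

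(ii) Let $\pi$ be uniform on $[-\sqrt3,\sqrt3]$. Then~\eqref{eq:lc} holds by Remark~\ref{rem:examples}(ii). The Fisher information of $U_\gamma$ is $\mathcal I=\gamma-\gamma^2\mmse(\gamma)$, so $\Theta(\gamma)=\mathcal I/(1-\mathcal I/\gamma)$. Let $\Phi$ be the standard normal distribution function and $b=\sqrt{3\gamma}$. By symmetry and a change of variables,
\[
\mathcal I=\sqrt{\frac\gamma3}\int_{-\infty}^{b}\frac{(\Phi'(r)-\Phi'(r-2b))^2}{\Phi(r)-\Phi(r-2b)}\,dr .
\]
As $b\to\infty$, the integrand converges to the integrable function $\Phi'^2/\Phi$, and it is eventually at most twice that function. Hence there are constants $c_1,c_2>0$ with $c_1\sqrt\gamma\le\Theta(\gamma)\le c_2\sqrt\gamma$ for all $\gamma\ge1$.

For a large constant $a$, take a rotationally invariant dictionary with $\mu=(\delta_0+a\,\delta_{a^3})/(a+1)$. Then
\[
\Gamma(\lambda)=\frac{a^4\lambda}{a^3+(a+1)\lambda}\le a\lambda .
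\]
So $\lambda_{t+1}\le c_2\sqrt{a\lambda_t}$. This gives $\lambda_L\le C_La^{1-2^{-L}}$ and $\lambda_\infty\le c_2^2a$. For large $a$ we therefore have $\Gamma(\lambda)\ge a\lambda/2$ on $[1,\lambda_\infty]$. Hence $\lambda_\infty\ge c_1\sqrt{a\lambda_\infty/2}$, that is, $\lambda_\infty\ge c_1^2a/2$. Finally,
\[
\frac{\rho_L}{\rho_\infty}=\frac{\lambda_\infty+\gamma_\infty}{\lambda_L+\gamma_L}\ge\frac{\lambda_\infty}{2\lambda_L}\ge\frac{c_1^2}{4C_L}\,a^{2^{-L}},
\]
which exceeds $K$ for large $a$.

(iii) Collect the samples as the columns of $\mathbf X=D\mathbf S+\mathbf W$. The least-squares estimate satisfies $\hat D-D=\mathbf W\mathbf S^\top(\mathbf S\mathbf S^\top)^{-1}$. For large $c$, the smallest singular value of $\mathbf S$ is at least $\sqrt n/2$ with probability tending to one~\cite[Theorem~4.6.1]{vershynin}. Given $\mathbf S$, the matrix $\mathbf W\mathbf S^\top(\mathbf S\mathbf S^\top)^{-1/2}$ is a $d\times p$ standard Gaussian matrix. Hence $\|\hat D-D\|\le C/\sqrt c\le1$ with probability tending to one.

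On this event $\|\hat D\|^2\le\beta$, so the layer built from $\hat D$ is still a $\kappa'$-contraction. Its equilibrium $\hat z$ satisfies
\[
\|\hat z-z^*\|\le C\|\hat D-D\|\,(\|z^*\|+\|x\|).
\]
Thus $\risk(\hat z)^{1/2}\le\rho_\infty^{1/2}+C/\sqrt c+o(1)$, and it remains to take $c$ large.
\end{proof}

\end{document}
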